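# HOW MANY SEGMENTS DOES A TREATMENT POLICY NEED? THE PRICE OF A SEGMENT BUDGET IN EVERY DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A conservative treatment policy with a segment budget serves at most $m$ connected components of the region where treatment is beneficial. With many covariates, this region can have exponentially many components, even after those of low persistence are removed. We determine what the budget costs. For uniform covariates in $d$ dimensions and treatment effects in the unit ball of $H^s$, the worst-case welfare loss has exact order $m^{-s/d}\{d\wedge\log(m+1)\}^{-s/2}$, with constants depending only on $s$. For regions of polynomial degree $k$ and a broad class of continuous covariate laws, $(k/\delta)^{O(k^2)}$ segments reach all beneficiaries except a fraction $\delta$ of the population, in any dimension. A power of $1/\delta$ is also necessary. For Gaussian covariates, these beneficiaries can be reached without computing the global topology: each is joined to the affine hull of $O(k^2\log(k/\delta))$ random individuals by a path that uses one further dimension. The results give regret guarantees that need only $L^1$ accuracy of the effect estimate.

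## 1 INTRODUCTION

The welfare-maximizing rule treats individuals whose conditional average treatment effect (CATE) exceeds a threshold. Anonymous (2026) proposes to judge whether this rule can be deployed by examining the connected components, or *segments*, of the treated region. That work counts persistent segments and retains the $m$ with the largest gains. Its Proposition 1 identifies the regret as the total gain of the omitted segments. It leaves open how large this quantity can be, and hence whether any moderate budget is adequate when there are many covariates.

One line of work bounds the number of components. The Oleinik–Petrovsky–Milnor–Thom bound for polynomials is exponential in $d$ (Milnor, 1964). Buhovsky et al. (2022) bound persistent Betti numbers by Sobolev norms. In $H^s$ this requires $s>d/2$, and the constants depend on $d$. Section 5 shows that no bound on the count can be dimension-free.

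Another line of work gives dimension-free bounds on the boundary of a region. By restricting polynomials to random circles, Kane (2011) shows that a degree-$k$ threshold region has Gaussian surface area $O(k)$. Combined with Gaussian isoperimetry, this leads to an omitted mass of order $k/\sqrt{\log m}$, and so to a budget exponential in $1/\delta^2$.

We replace Kane's circles with random spheres whose dimension depends on the smoothness or the desired accuracy. The main tool, Lemma 4, says that such a sphere meets a small set with probability far larger than the mass of that set. If small segments had substantial total mass, the sphere would meet too many of them.

**Contribution.** First, we find the worst-case price of a segment budget for smooth effects, up to constants, simultaneously in $m$ and $d$. Second, we prove a dimension-free power law for polynomial regions and show that the decay cannot be faster than a power. Third, we prove a connectivity theorem for random affine sections, which yields a computable policy.

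## 2 SETUP

Let $X\sim P$ take values in $\mathcal X=[0,1]^d$ or $\mathbb R^d$, and let $\tau(x)=\mathbb E(Y^1-Y^0\mid X=x)$. Fix a threshold $t$ and suppose that the net effect $f=\tau-t$ is continuous and in $L^2(P)$. A policy $\pi:\mathcal X\to\{0,1\}$ has value $W(\pi)=\mathbb E[\pi(X)f(X)]$, which is maximized by $\pi^*=\mathbf 1\{f>0\}$.

**Notations.** We write $\|\cdot\|_p$ for the $L^p(P)$ norm and $\|f\|_{H^s}^2=\sum_{|\alpha|\le s}\|\partial^\alpha f\|_2^2$. The uniform probability measure on a sphere is $\sigma$. Positive constants $c,C$ are absolute unless subscripted by a parameter. Constants implicit in $\lesssim$ and $\asymp$ depend on $s$ at most.

## 3 FRAMEWORK

### 3.1 The Price of a Segment Budget

Let $\mathcal S$ be the benefit region $\{f>0\}$, or an open subset of it obtained by overlap trimming. Let $G_1,G_2,\dots$ be its components. The *omitted mass* and the *price* of a budget $m\ge1$ are

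$$\mathcal M_m=\min_{|J|\le m}\sum_{j\notin J}P(G_j),\qquad \mathcal R_m(f)=\min_{|J|\le m}\sum_{j\notin J}\int_{G_j}f\,dP .$$

Unless stated otherwise, $\mathcal S=\{f>0\}$.

### 3.2 Panel Policy

Draw a *panel* $X_1,\dots,X_N$ independently from $P$, and let $E$ be its affine hull. The panel policy treats

$$\mathcal S^E=\{x\in\mathcal S:\ \text{some path in }\mathcal S\cap\operatorname{aff}(E\cup\{x\})\text{ joins }x\text{ to }E\}.$$

Each treatment decision is thus a connectivity question in at most $N$ dimensions.

### 3.3 Policy Interpretation

Call a policy *conservative* if it treats only points of $\mathcal S$. This restriction gives the budget its meaning: for $d\ge2$, a policy allowed to leave $\mathcal S$ could link segments by tubes of negligible mass. A conservative policy with at most $m$ components lies inside at most $m$ segments. Hence $\mathcal R_m(f)$ is the least loss of any such policy relative to treating all of $\mathcal S$, even when $\tau$ is known.

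## 4 THEORETICAL DEVELOPMENT

All proofs are in Appendix A.

### 4.1 Smooth Treatment Effects

**Theorem 1.** *Let $s\ge2$ be an integer and let $P$ be uniform on $[0,1]^d$. For all $d,m\ge1$,*

$$c_s\,h_{m,d}^{\,s}\ \le\ \sup_{f\in C^s,\ \|f\|_{H^s}\le1}\mathcal R_m(f)\ \le\ C_s\,h_{m,d}^{\,s},\qquad h_{m,d}=\frac{m^{-1/d}}{\sqrt{d\wedge\log(m+1)}}.$$

No relation between $s$ and $d$ is required. The price has order $(\log m)^{-s/2}$ for $2\le m\le e^d$ and order $d^{-s/2}m^{-s/d}$ thereafter. The smallest budget that guarantees a small loss $\delta$ in all dimensions is therefore $\exp\{\Theta_s(\delta^{-2/s})\}$.

For comparison, the best $m$-dimensional linear approximation of the periodic Sobolev ball has error of the same order when $m\ge2^d$. That error stays of order one for all $m\le d$ (Kühn et al., 2016), whereas the price of a segment budget tends to zero uniformly in $d$.

### 4.2 Polynomial Benefit Regions

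Algebraic structure reduces the required budget from exponential to polynomial.

**Assumption 1** (Degree). *$\mathcal S=\{x\in\mathbb R^d:p_1(x)>0,\dots,p_J(x)>0\}$ for nonconstant polynomials with $\sum_i\deg p_i\le k$.*

This covers polynomial effects with any number of interaction terms. It also covers overlap trimming when the logit of the propensity score is a polynomial, since trimming adds two polynomial inequalities.

**Assumption 2** (Covariates). *After an invertible affine change of coordinates, $X=U+Z$, where $Z\sim N(0,I_d)$ is independent of $U$. For some $\kappa\ge0$, the law of $U$ satisfies the log-Sobolev inequality $\operatorname{Ent}(g^2)\le2\kappa\,\mathbb E|\nabla g|^2$. Write $K=1+\kappa$.*

Every nondegenerate Gaussian law has $K=1$. The constant $K$ is also independent of $d$ when Gaussian noise of fixed variance is added to a uniformly strongly log-concave vector. The same holds for independent, uniformly bounded coordinates, which may be discrete: absorb half of the noise into $U$, apply Bardet et al. (2018), and tensorize.

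**Theorem 2.** *Under Assumptions 1 and 2, for all $d,m\ge1$,*

$$\mathcal M_m\le15k^2\,m^{-1/(200Kk^2)},\qquad \mathcal R_m(f)\le4k\,\|f\|_2\,m^{-1/(400Kk^2)}.$$

Thus $(15k^2/\delta)^{200Kk^2}$ segments suffice to omit mass at most $\delta$. The bound needs no margin condition, no persistence, and no control of the coefficients. The next result shows that a power law is the correct form.

**Theorem 3.** *There is an absolute $k_0$ with the following property. For all $k\ge k_0$ and $m\ge1$, there are a dimension $d$ and a nonzero polynomial $f$ of degree at most $k$ such that, under $P=N(0,I_d)$,*

$$\mathcal M_m\ge c_k\,m^{-C(\log k)^2/k},\qquad \mathcal R_m(f)\ge c_k\|f\|_2\,m^{-C(\log k)^2/k}.$$

As $\delta\to0$, the worst-case Gaussian budget therefore lies between $(1/\delta)^{ck/\log^2k}$ and $(1/\delta)^{Ck^2}$.

### 4.3 Computation and Estimation

Deciding whether a quartic benefit region in $\mathbb R^d$ is nonempty is already NP-hard. A good policy can nevertheless be computed.

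**Theorem 4.** *Let $P$ be Gaussian, let Assumption 1 hold, and let $N\ge2$. Then $\mathcal S^E$ has at most $(3k)^N$ components, and*

$$\mathbb E\,P(\mathcal S\setminus\mathcal S^E)\le17k^2e^{-cN/k^2}.$$

*Membership in $\mathcal S^E$ can be decided from the values of the $p_i$ at $(k+1)^N$ points, using $(2k)^{O(N^2)}$ further arithmetic operations.*

A panel of size $N=Ck^2\log(2k/\delta)$ gives expected omitted mass at most $\delta$. For fixed $k$, the numbers of components and evaluations are then polynomial in $1/\delta$, and the remaining work is quasi-polynomial. None of these counts depends on $d$, and the mean and covariance of $P$ need not be known. Geometrically, this is a real, measure-theoretic analogue of the Lefschetz theorem on generic linear sections.

Finally, consider the untrimmed deployability layer of Anonymous (2026), with sample splitting. Condition on a training sample that gives a continuous estimate $\hat f=\hat\tau-t\in L^2(P)$. Discard the segments of $\{\hat f>0\}$ on which $\hat f$ never exceeds $\lambda\ge0$. Let $\hat\pi$ treat the $m$ remaining segments with the largest empirical gains on $n$ fresh covariate vectors, or all of them if fewer remain.

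**Corollary 5.** *The deployed policy satisfies*

$$\mathbb E\{W(\pi^*)-W(\hat\pi)\}\le\|\hat\tau-\tau\|_1+\lambda+\|\hat f\|_2\sqrt{2m/n}+\mathcal R_m(\hat f).$$

*The last term is at most $C_s\|\hat f\|_{H^s}h_{m,d}^s$ if $P$ is uniform and $\hat f\in C^s$, $s\ge2$. It is at most $4k\|\hat f\|_2m^{-1/(400Kk^2)}$ if Assumption 2 holds and $\hat f$ is a polynomial of degree $k\ge1$.*

The benchmark is the unrestricted optimal policy. Uniform consistency of $\hat\tau$ and recovery of the true topology are not needed.

## 5 ILLUSTRATIVE EXAMPLES

**Persistent counts can be huge when the price is small.** If $d>2s$, a sum of $q$ disjoint bumps of height one and radius $a$ has squared $H^s$ norm $O_{s,d}(qa^{d-2s})$. Persistent Betti numbers are therefore unbounded on the class in Theorem 1. Likewise, the polynomials constructed for Theorem 3 have at least $e^{d/4}$ segments of height above $1/2$, although Theorem 2 applies to them.

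**The power law depends on the covariates.** Let $X$ be uniform on $\{\pm1\}^d$, with $d$ even, and define segments by Hamming adjacency. For $f=1-(\sum_i x_i)^2$, the benefit region consists of isolated vertices of total mass of order $d^{-1/2}$. Taking $m=2^{d/2}$ gives $\mathcal M_m\ge c/\sqrt{\log m}$ for large $d$. No power law holds on this discrete space, even for quadratic effects.

## 6 DISCUSSION

The persistent Betti number measures the budget needed to serve every stable beneficiary group. The budget needed to retain almost all welfare can be much smaller. In the settings studied here it is bounded independently of the number of covariates, so a large segment count does not by itself prevent deployment.

Several questions remain. The exponents in Theorems 2 and 3 differ by a factor of about $k$. Theorem 2 does not cover all log-concave laws, including the uniform law without added noise. Theorem 4 requires Gaussian covariates, and discontinuous estimators such as forests are outside our scope. The constants have not been optimized for practical use.

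## REFERENCES

Anonymous. Will our treatment policy really work? Multiscale segmentation of treatment-benefit regions. Submitted to ICLR 2027, 2026.

J.-B. Bardet, N. Gozlan, F. Malrieu, and P.-A. Zitt. Functional inequalities for Gaussian convolutions of compactly supported measures: explicit bounds and dimension dependence. *Bernoulli*, 24, 2018.

S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2nd edition, 2006.

M. Sh. Birman and M. Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Matematicheskii Sbornik*, 73, 1967.

L. Buhovsky, J. Payette, I. Polterovich, L. Polterovich, E. Shelukhin, and V. Stojisavljević. Coarse nodal count and topological persistence. arXiv:2206.06347, 2022.

Y. Chen, S. Chewi, A. Salim, and A. Wibisono. Improved analysis for a proximal algorithm for sampling. arXiv:2202.06386, 2022.

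R. G. Gallager. Low-density parity-check codes. *IRE Transactions on Information Theory*, 8, 1962.

L. Gross. Logarithmic Sobolev inequalities. *American Journal of Mathematics*, 97, 1975.

D. M. Kane. The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. *Computational Complexity*, 20, 2011.

G. Kindler, R. O'Donnell, A. Rao, and A. Wigderson. Spherical cubes and rounding in high dimensions. In *FOCS*, 2008.

T. Kühn, S. Mayer, and T. Ullrich. Counting via entropy: new preasymptotics for the approximation numbers of Sobolev embeddings. arXiv:1505.00631, 2016.

L. H. Loomis and H. Whitney. An inequality related to the isoperimetric inequality. *Bulletin of the AMS*, 55, 1949.

J. Milnor. On the Betti numbers of real varieties. *Proceedings of the AMS*, 15, 1964.

## A PROOFS

We begin with five supporting lemmas. The first two are known counting bounds.

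**Lemma 1.** *Under Assumption 1, the preimage of $\mathcal S$ under an affine map from $\mathbb R^n$ has at most $(3k)^{n+1}$ components. So does its intersection with a sphere.*

*Proof.* A real variety in $\mathbb R^{n+1}$ defined by equations of degree at most $k+1$ has at most $(k+1)(2k+1)^n$ components (Milnor, 1964). Let $Q$ be the product of the pulled-back $p_i$. Apply the bound to $\{(x,y):yQ(x)=1\}$, adding the equation of the sphere if required. Each $p_i$ has constant sign on each component. □

**Lemma 2** (cf. Buhovsky et al., 2022, Theorem 1.1). *Let $2s>n$ and let $F$ be $C^s$ on $[0,1]^n$ or $\mathbb S^n$. For $\lambda>0$, the number $N_\lambda(F)$ of components of $\{F>0\}$ meeting $\{F>\lambda\}$ is at most $C_{s,n}(\|F\|_{H^s}/\lambda)^{n/s}$.*

*Proof.* By Birman and Solomyak (1967), for each $q\ge1$ the cube can be partitioned into at most $q$ cubes, on each of which a polynomial $Q$ of degree below $s$ approximates $F$ uniformly within $C_{s,n}q^{-s/n}\|F\|_{H^s}$. Take the least $q$ that makes this bound less than $\lambda/2$.

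In the interior of each cube, $\{Q>\lambda/2\}$ lies between $\{F>\lambda\}$ and $\{F>0\}$, and it has boundedly many components by Lemma 1. This proves the claim up to an additive constant. If $N_\lambda(F)\ge1$, Sobolev embedding gives $\lambda\le C_{s,n}\|F\|_{H^s}$, which absorbs that constant. For the sphere, use finitely many cubical charts. □

For the next three lemmas, impose Assumption 2. Let $Z_0,\dots,Z_r$ be standard Gaussian vectors, independent of each other and of $U$. Define the *random $r$-sphere*

$$X(u)=U+\sum_{i=0}^ru_iZ_i,\qquad u\in\mathbb S^r.$$

Each $X(u)$ has law $P$. The sphere *hits* a Borel set $B$ if $\sigma\{u:X(u)\in B\}>0$.

**Lemma 3.** *Let $P(B)=v$ and $y^2=1-\langle u,u'\rangle^2$. Then $\mathbb P\{X(u)\in B,\ X(u')\in B\}\le v^{1+y^2/(4K)}$.*

*Proof.* We use the argument of Gross (1975) along a heat flow; see Chen et al. (2022) for related calculations. Put $\rho=\langle u,u'\rangle$. Conditionally on $U$, the Hermite expansion expresses the probability as a power series in $\rho$ with nonnegative coefficients. By this and continuity, it suffices to treat $0<\rho<1$.

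For $a\in[\rho,1]$, let $\nu_a$ be the law of $U+\sqrt aZ$. Log-Sobolev constants add under convolution, so $\nu_a$ has constant $\kappa+a$. Let $g$ be smooth and bounded, bounded away from zero, with bounded derivatives. Set

$$g_a(x)=\mathbb Eg(x+\sqrt{1-a}\,Z),\qquad q(a)=1+\frac{\kappa+\rho}{\kappa+a}.$$

The heat equation gives, with expectations under $\nu_a$,

$$\mathbb E[g_a^q]\,\frac{d}{da}\log\|g_a\|_{L^q(\nu_a)}=\frac{q'}{q^2}\operatorname{Ent}(g_a^q)+\frac{q-1}2\,\mathbb E\big[g_a^{q-2}|\nabla g_a|^2\big].$$

Since $q'=-(q-1)/(\kappa+a)$, the log-Sobolev inequality for $g_a^{q/2}$ shows that the right side is nonnegative. Hence $\|g_\rho\|_{L^2(\nu_\rho)}\le\|g\|_{q(1)}$, and this extends to $g=\mathbf 1_B$ by approximation.

The pair $X(u),X(u')$ can be generated by adding two independent $N(0,(1-\rho)I)$ vectors to one draw from $\nu_\rho$. The probability in question is therefore $\|g_\rho\|^2_{L^2(\nu_\rho)}\le v^{2/q(1)}$. Finally, $q(1)=2-(1-\rho)/K$, so $2/q(1)\ge1+(1-\rho)/(2K)\ge1+y^2/(4K)$. □

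**Lemma 4** (Hitting inequality). *Let $r\ge1$. If the probability in Lemma 3 is at most $v\,\psi(y)$ for a nonincreasing function $\psi$, then*

$$P(B)\le\mathbb P(\text{hit }B)\int_0^1ry^{r-1}\psi(y)\,dy.\tag{1}$$

*In particular, if $P(B)\le e^{-L}$ with $L>0$, then*

$$P(B)\le(4Kr/L)^{r/2}\,\mathbb P(\text{hit }B).\tag{2}$$

*Proof.* Let $V=\sigma\{u:X(u)\in B\}$. Then $\mathbb EV=v$ and $\mathbb EV^2\le v\,\mathbb E\psi(y)$, where $u,u'$ are independent and uniform. The density of $y$ is proportional to $y^{r-1}(1-y^2)^{-1/2}$. Its ratio to $ry^{r-1}$ is increasing, so $\mathbb E\psi(y)$ is at most the integral in (1). The Cauchy–Schwarz inequality $v^2\le\mathbb P(V>0)\,\mathbb EV^2$ now gives (1).

For (2), take $\psi(y)=e^{-by^2}$ with $b=L/(4K)$, and use

$$\int_0^\infty ry^{r-1}e^{-by^2}dy=\Gamma(1+r/2)\,b^{-r/2}\le(r/b)^{r/2}.\qquad\square$$

**Lemma 5.** *Let $B_1,B_2,\dots$ be disjoint Borel sets. Suppose that for every $r\ge1$ the random $r$-sphere hits at most $(3k)^{r+2}$ of them. Then, for every $L>0$,*

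$$\sum_{j:\,P(B_j)\le e^{-L}}P(B_j)\le15k^2e^{-L/(200Kk^2)}.$$

*Proof.* Summing (2) bounds the left side by $9k^2(36Kk^2r/L)^{r/2}$. With $r=\lfloor L/(36eKk^2)\rfloor$, this is at most $9k^2e^{-r/2}$. The latter bound holds trivially when $r=0$. The claim follows because $9\sqrt e<15$ and $72e<200$. □

Let $T$ be the union of the *small* segments, those of mass at most $1/(m+1)$. At most $m$ segments are not small, so

$$\mathcal M_m\le P(T),\qquad\mathcal R_m(f)\le\int_Tf\,dP.\tag{3}$$

### A.1 PROOF OF THE RESULT IN SECTION 4.1

*Proof of Theorem 1.*

**Upper bound.** Let $\|f\|_{H^s}\le1$, $L=\log(m+1)$ and $r=s+1$, so that $s<r<2s$.

**Step 1: regularity on a random sphere.** Let $\Phi$ apply the normal distribution function to each coordinate. Put $g=f\circ\Phi$, $Z(u)=\sum_iu_iZ_i$ and $F(u)=g(Z(u))$. We claim that

$$\mathbb E\|F\|^2_{H^s(\mathbb S^r)}\lesssim1.\tag{4}$$

For $|\alpha|\le s$, the chain rule writes $\partial^\alpha g$ as a combination, with bounded coefficients, of the functions $(\partial^\beta f)\circ\Phi$, where $\beta\le\alpha$ has the same support as $\alpha$. Each $\alpha$ involves $O_s(1)$ indices $\beta$, and each $\beta$ occurs for $O_s(1)$ indices $\alpha$. The Gaussian $H^s$ norm of $g$ is therefore $O_s(1)$.

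Let $g=\sum_\ell g_\ell$ be the Hermite decomposition. In Gaussian $L^2$, with the Hilbert–Schmidt norm on tensors,

$$\|\nabla^jg\|^2=\sum_\ell\ell(\ell-1)\cdots(\ell-j+1)\|g_\ell\|^2.$$

Thus $\sum_\ell(1+\ell)^s\|g_\ell\|^2\lesssim1$.

The fields $F_\ell(u)=g_\ell(Z(u))$ are mutually orthogonal, and $\mathbb EF_\ell(u)F_\ell(u')=\|g_\ell\|^2\langle u,u'\rangle^\ell$. In a fixed finite atlas, for $|\alpha|\le s$,

$$\mathbb E|\partial^\alpha F_\ell(u)|^2=\|g_\ell\|^2\,\partial_u^\alpha\partial_{u'}^\alpha\langle u,u'\rangle^\ell\big|_{u'=u}\lesssim(1+\ell)^{|\alpha|}\|g_\ell\|^2.$$

Indeed, the first derivatives of $\langle u,u'\rangle$ vanish on the diagonal. Each surviving term of the chain rule therefore groups the $2|\alpha|$ derivatives into at most $|\alpha|$ blocks, and each block contributes a factor $O_s(\ell)$. Summing over $\ell$ proves (4).

**Step 2: from hitting to welfare.** Consider a random continuous map from $\mathbb S^r$ or $[0,1]^r$ into the cube, along which the pullback $F$ of $f$ is $C^s$ and satisfies $\mathbb E\|F\|_{H^s}^2\lesssim1$. Hitting is defined as before, by a preimage of positive measure. Let $A$ be a Borel set and let $h>0$. Suppose that

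$$P(B)\lesssim h^r\,\mathbb P(\text{hit }B)\tag{5}$$

whenever $B=G\cap A\cap\{f>\lambda\}$, with $G$ a small segment and $\lambda>0$.

Distinct segments whose sets $B$ are hit give distinct components counted by $N_\lambda(F)$. Summing (5), and using Lemma 2 and $r/s<2$, we obtain

$$P(T\cap A\cap\{f>\lambda\})\lesssim h^r\,\mathbb EN_\lambda(F)\lesssim h^r\lambda^{-r/s}.$$

Since $r=s+1$, integration over $\lambda$ gives

$$\int_{T\cap A}f\,dP\lesssim\int_0^\infty\min\{P(A),\,h^r\lambda^{-r/s}\}\,d\lambda\lesssim P(A)^{1/r}h^s.\tag{6}$$

We now verify (5) in three cases and conclude by (3). Lemma 4 is applied with $U=0$ and $K=1$ to preimages under $\Phi$.

**Case (i): $L\le d$.** Use the map $\Phi(Z(u))$ and $A=[0,1]^d$. By (2), condition (5) holds with $h=L^{-1/2}\le e\,h_{m,d}$.

**Case (ii): $d\le8rs$.** Here $h_{m,d}\asymp m^{-1/d}$. If $d\le r$, Lemma 2 applied to $f$ shows that at most $m$ segments have height above $C_sm^{-s/d}$. Treating those segments proves the bound.

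If $d>r$, let a uniformly chosen set of $r$ coordinates vary, and fix the others uniformly at random. By Fubini, $\mathbb E\|F\|^2_{H^s}\le1$. The probability of hitting a relatively open set $B$ is the average volume of its $(d-r)$-dimensional coordinate projections. By Loomis and Whitney (1949), the geometric mean of these volumes is at least $P(B)^{1-r/d}$. Hence (5) holds with $A=[0,1]^d$ and $h=m^{-1/d}$.

**Case (iii): $L>d>8rs$.** Use $\Phi(Z(u))$ again, and partition the open cube into

$$A_j=\Phi\{z:(j-1)d\le|z|^2<jd\},\qquad j\ge1.$$

Put $y_j=e^{1+j/2}m^{-1/d}$. We claim that (5) holds on $A_j$ with $h=y_j/\sqrt d$. If $y_j>1/2$, this follows from (2) and $L>d$.

Suppose that $y_j\le1/2$, and let $B\subset A_j$ have mass $0<v\le1/m$. Let $v\psi(y)$ be the probability that two standard Gaussian vectors with correlation $\rho=\sqrt{1-y^2}$ both lie in $\Phi^{-1}B$. The Hermite expansion gives $\psi(y)=\sum_\ell w_\ell\rho^\ell$ with $w_\ell\ge0$ and $\sum_\ell w_\ell=1$. So $\psi$ is nonincreasing, and it also bounds the case of correlation $-\rho$.

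The density of the pair with respect to the product Gaussian measure is

$$y^{-d}\exp\Big\{\frac{2\rho\langle z,z'\rangle-\rho^2(|z|^2+|z'|^2)}{2(1-\rho^2)}\Big\}\le y^{-d}e^{(|z|^2+|z'|^2)/4}.$$

Therefore $\psi(y)\le vy^{-d}e^{jd/2}\le e^{-d}(y_j/y)^d$.

For $y\le y_j$, set $a=\log(1-y^2)/\log(1-y_j^2)$, which lies in $[y^2/(2y_j^2),1]$. Jensen's inequality for the weights $w_\ell$ gives

$$\psi(y)\le\psi(y_j)^a\le e^{-dy^2/(2y_j^2)}.$$

Splitting the integral in (1) at $y_j$ bounds it by

$$(2ry_j^2/d)^{r/2}+\frac{r}{d-r}e^{-d}y_j^r\lesssim(y_j/\sqrt d)^r,$$

which proves the claim.

Since $\mathbb Ee^{|Z|^2/4}=2^{d/2}$, we have $P(A_j)\le e^{-jd/8}\le e^{-jrs}$ for $j\ge5$. Summing (6) yields

$$\int_Tf\,dP\lesssim h_{m,d}^s\sum_{j\ge1}P(A_j)^{1/r}e^{js/2}\lesssim h_{m,d}^s.$$

**Lower bound.** We use nearly round random cells, in the spirit of Kindler et al. (2008). The function will depend only on the first $D=d\wedge\lceil\log(m+1)\rceil$ coordinates.

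Put $c_0=e^{-e}$ and $M=8m/c_0$. Choose $R$ so that a ball of radius $R$ in $\mathbb R^D$ has volume $1/M$, and set $q(x)=D(|x|^2/R^2-1)$. For $a\ge0$,

$$\operatorname{vol}\{q\le a\}=(1+a/D)^{D/2}/M\le e^{a/2}/M.$$

Fix smooth functions $\phi,\chi:\mathbb R\to[0,1]$. Require $\phi=1$ on $(-\infty,0]$ and $\phi=0$ on $[1,\infty)$, while $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. For a Poisson process $\Pi$ of intensity $M$ on $\mathbb R^D$, define

$$f(x)=\sum_{z\in\Pi}\phi(q(x-z))\prod_{z'\in\Pi\setminus\{z\}}\chi(q(x-z')).$$

The term indexed by $z$ is positive only if $q(x-z)<1<q(x-z')$ for every other $z'$. The terms are thus positive on disjoint open sets, each of volume at most $2/M$. Hence $0\le f\le1$, and any $m$ segments have total gain at most $2m/M=c_0/4$.

We have $f(x)=1$ when exactly one point of $\Pi$ has $q(x-z)\le2$ and that point has $q(x-z)\le0$. This event has probability at least $c_0$. Therefore $\mathbb E\int f\,dP\ge c_0$, and $\int f\,dP\ge c_0/2$ with probability at least $c_0/2$.

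On $\{q\le2\}$ we have $|\nabla q|\le4D/R$ and $\|\nabla^2q\|_{\rm HS}\le2(D/R)^2$, and higher derivatives vanish. The unit ball has volume at most $(2\pi e/D)^{D/2}$, so

$$D/R\le C\sqrt D\,M^{1/D}\le C'/h_{m,d}.$$

The number $N_x$ of points with $q(x-z)\le2$ is Poisson with mean at most $e$. Hilbert–Schmidt norms multiply under tensor products, so the chain and product rules give

$$\|\nabla^jf(x)\|_{\rm HS}\lesssim N_x^{j+1}h_{m,d}^{-j},\qquad j\le s.$$

As $h_{m,d}$ is bounded, $\mathbb E\|f\|_{H^s}^2\lesssim h_{m,d}^{-2s}$. By Markov's inequality, some realization has both $\int f\,dP\ge c_0/2$ and $\|f\|_{H^s}\lesssim h_{m,d}^{-s}$. For this realization $\mathcal R_m(f)\ge c_0/4$. Dividing $f$ by its norm completes the proof. □

### A.2 PROOF OF THE RESULTS IN SECTION 4.2

*Proof of Theorem 2.* The random $r$-sphere lies in an affine image of $\mathbb R^{r+1}$. By Lemma 1 it hits at most $(3k)^{r+2}$ segments. Lemma 5 with $L=\log(m+1)$ gives $P(T)\le15k^2m^{-1/(200Kk^2)}$. Both claims follow from (3) and $\int_Tf\,dP\le\|f\|_2P(T)^{1/2}$. □

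*Proof of Theorem 3.* The construction uses sparse parity checks (Gallager, 1962). Let $b=\lfloor k/2\rfloor$ be sufficiently large, and put

$$w=\lceil4\log(2m)/b\rceil,\qquad d=bw,\qquad q=17w\lceil\log(eb)\rceil.$$

**Part (i): the checks.** Draw $q$ independent $b$-tuples of uniform indices from $\{1,\dots,d\}$, allowing repetitions. Fix a set $I$ of exactly $w$ indices. A tuple has an odd number of entries in $I$ with probability $\{1-(1-2/b)^b\}/2>0.43$. By Hoeffding's inequality, the probability that fewer than $q/4$ tuples do so is at most $e^{-q/16}$.

There are at most $(eb)^w<e^{q/16}$ sets $I$. We can therefore fix the tuples so that every $I$ has at least $q/4$ odd tuples. Let $Q_j(x)$ be the product of the coordinates in the $j$th tuple, with multiplicity.

**Part (ii): the effect.** The event that all $|X_i|$ lie in $[1/b,b]$ has probability at least $(1-1/b)^{bw}\ge4^{-w}$. On this event, each pair $(\operatorname{sign}Q_j,\lfloor10\log|Q_j|\rfloor)$ takes at most $b^3$ values. By the pigeonhole principle, there are numbers $a_j$ with $|a_j|\ge b^{-b}/2$ such that

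$$P\{1\le Q_j/a_j<e^{1/10}\text{ for all }j\}\ge4^{-w}b^{-3q}\ge p_0:=e^{-C_1w\log^2b},$$

where $C_1$ is absolute. Define

$$f=1-\frac8q\sum_{j=1}^q(Q_j/a_j-1)^2.$$

Then $\deg f\le k$, $\|f\|_2\le C_k$, and $P(f>1/2)\ge p_0$.

**Part (iii): every segment is small.** If $f(x)>0$, fewer than $q/8$ indices $j$ have $Q_j(x)/a_j\le0$. Consider two points of $\mathcal S$ with nonzero coordinates. Their coordinate signs cannot differ in exactly $w$ places, because at least $q/4$ of the $Q_j$ would then have opposite signs at the two points.

Within a segment, any two such points are joined by a polygonal path that crosses coordinate hyperplanes one at a time. Along this path, the Hamming distance from the initial sign vector changes in unit steps and never equals $w$. It therefore stays below $w$. Each segment consequently has mass at most

$$2^{-d}\sum_{i<w}\binom di\le(eb\,2^{-b})^w\le e^{-bw/2}.$$

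For large $b$ we have $p_0\ge e^{-bw/4}$, so the choice of $w$ gives $me^{-bw/2}\le p_0/2$. Any $m$ segments thus omit mass at least $p_0/2$ of $\{f>1/2\}$. Hence $\mathcal M_m\ge p_0/2$ and $\mathcal R_m(f)\ge p_0/4$. Finally, $p_0\ge c_km^{-4C_1\log^2b/b}$. □

### A.3 PROOF OF THE RESULTS IN SECTION 4.3

*Proof of Theorem 4.* The connectivity events below are semialgebraic, and hence measurable, by semialgebraic triviality (Basu et al., 2006).

**Part (i): number of components.** Let $x\in\mathcal S^E\setminus E$, and follow its defining path until it first meets $E$. Every earlier point $x'$ satisfies $\operatorname{aff}(E\cup\{x'\})=\operatorname{aff}(E\cup\{x\})$, so it also belongs to $\mathcal S^E$. Thus every component of $\mathcal S^E$ contains a component of $\mathcal S\cap E$. By Lemma 1 there are at most $(3k)^N$ of these.

**Part (ii): symmetrization.** Let $X_0\sim P$ be independent of the panel. Define

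$$\Sigma=\Big\{u\in\mathbb R^{N+1}:\sum_{i=0}^Nu_i=1,\ |u|=1\Big\},\qquad\Omega=\Big\{u\in\Sigma:\sum_{i=0}^Nu_iX_i\in\mathcal S\Big\}.$$

Call $u\in\Omega$ *trapped* if $\langle u,u'\rangle>0$ for every $u'$ in its component of $\Omega$.

Suppose that $X_0\in\mathcal S$ and the basis vector $e_0$ is not trapped. Then a path in $\Omega$ joins $e_0$ to a point with $u_0=0$. Its image joins $X_0$ to $E$ inside $\mathcal S\cap\operatorname{aff}(E\cup\{X_0\})$, so $X_0\in\mathcal S^E$.

The orthogonal maps fixing $(1,\dots,1)$ act transitively on $\Sigma$. They also preserve the joint Gaussian law of $(X_0,\dots,X_N)$. Hence

$$\mathbb E\,P(\mathcal S\setminus\mathcal S^E)\le\mathbb P(e_0\text{ is trapped})=\mathbb E\,\sigma\{u:u\text{ is trapped}\}.$$

**Part (iii): few points are trapped.** Fix $X_0,\dots,X_N$. Identify $\Sigma$ with the unit sphere of $\mathbb R^N$ by centering and rescaling. If $u,u'$ correspond to $v,v'$, then

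$$\langle u,u'\rangle=\frac{1+N\langle v,v'\rangle}{N+1}.$$

Let $A$ be the set of trapped points in one component. For $v,v'\in A$ we have $\langle v,v'\rangle>-1/N$, so $A$ and $-A$ are at distance at least one. Lévy's concentration inequality gives $\sigma(A)\le2e^{-c_1N}$ for an absolute $c_1>0$.

Next consider the cones over the components of $\Omega$, with the origin removed. Their standard Gaussian masses in $\mathbb R^N$ equal the $\sigma$-masses of the components. By the spherical case of Lemma 1, a linear subspace of dimension at most $r+1$ meets at most $(3k)^{r+2}$ of these cones. Lemma 5 therefore applies to them with $K=1$.

At most $e^L$ components have mass above $e^{-L}$, so for every $L>0$,

$$\sigma\{u:u\text{ is trapped}\}\le15k^2e^{-L/(200k^2)}+2e^{L-c_1N}.$$

Taking $L=c_1N/2$ proves the stated bound.

**Part (iv): computation.** Parametrize $\operatorname{aff}(E\cup\{x\})$ by the affine weights $u_0,\dots,u_N$ of $x,X_1,\dots,X_N$. The pulled-back $p_i$ are polynomials in $N$ variables, which we recover by interpolation from $(k+1)^N$ points. The point $x$ is treated exactly when $e_0$ is connected to $\{u_0=0\}$ within the preimage of $\mathcal S$.

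For at most $k$ polynomials of degree at most $k$ in $N$ variables, one can compute a point in each component of the section $\{u_0=0\}$ and test these points for connectivity to $e_0$ in $(2k)^{O(N^2)}$ arithmetic operations. This uses the sampling and roadmap algorithms of Basu et al. (2006, Chapters 13 and 16). □

*Proof of Corollary 5.* Since $|\pi^*-\hat\pi|\le1$,

$$W(\pi^*)-W(\hat\pi)\le\|\hat\tau-\tau\|_1+\int\hat f_+\,dP-\int\hat\pi\hat f\,dP.$$

Let $V_j$ and $\hat V_j$ be the population and empirical integrals of $\hat f$ over its $j$th segment. Take an optimal set of at most $m$ segments, and let $J$ index its members that survive the persistence filter. The discarded members have total gain at most $\lambda$, so

$$\sum_{j\in J}V_j\ge\int\hat f_+\,dP-\mathcal R_m(\hat f)-\lambda.$$

The selected set $\hat J$ has at least the empirical gain of $J$. Therefore

$$\sum_{j\in J}V_j-\sum_{j\in\hat J}V_j\le\sum_{j\in J\triangle\hat J}|V_j-\hat V_j|\le\Big\{2m\sum_j(V_j-\hat V_j)^2\Big\}^{1/2}.$$

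Because the segments are disjoint, $\sum_j\operatorname{Var}(\hat V_j)\le\|\hat f\|_2^2/n$. Taking expectations gives the first claim. Theorems 1 and 2, applied to $\hat f$, give the other two. □
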